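# The cost of data point tempering for Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Monte Carlo (SMC) samplers for models with an intractable normalising constant can reach the posterior by adding the data a piece at a time. For $n$ independent observations, about $\log n$ intermediate targets are enough. This paper asks how many are needed when the data are the $n$ pixels of an Ising model, and whether their order matters. Suppose each target is the posterior for the Ising model on the pixels added so far. On a $D$-dimensional lattice, a random order then needs at least of order $n^{1/2}$ targets, and a raster scan $n^{1/2-1/(2D)}$. For $D\ge3$, *every* order chosen independently of the data needs $n^{1/2-1/D}$. These bounds hold on both sides of the phase transition. They are attained throughout the high temperature phase, where growing a square achieves $\log n$ in the plane. Conditioning on the remaining pixels removes the obstruction: the cost is then $(\log n)^{1+o(1)}$ for every order, on every graph of bounded degree, with no restriction to high temperature.

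## 1 Introduction

SMC samplers (Del Moral et al 2006) are attractive for Bayesian model comparison because they estimate the evidence $p(y)$ along with the posterior. Everitt et al (2017a) extended them to likelihoods $f(y|\theta)=\gamma(y|\theta)/Z(\theta)$ with an intractable normalising constant (INC). Their sampler uses the data point tempering of Chopin (2002), in which target $t$ is the posterior given the first $t$ data points. In their Ising example these points are pixels.

For a Markov random field, the "likelihood of the first $t$ pixels" has three possible meanings, which coincide for independent data. The other pixels may be:

1. *marginalised*, which leaves no tractable un-normalised likelihood;
2. *deleted*, giving the model on the induced subgraph;
3. *conditioned on*, giving that model with the observed pixels as its boundary condition.

The sampler of Everitt et al (2017a) evaluates un-normalised likelihoods on a growing set of variables, so we read it as using deletion. The intermediate models are then misspecified, by an amount that depends on the shape of the set. This paper determines what the misspecification costs. Our findings are as follows.

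- Under deletion, the order of the pixels changes the cost by powers of $n$. In three or more dimensions no order fixed in advance avoids a polynomial cost.
- Under conditioning, doubling the number of pixels at each step is nearly optimal, whatever the order.

We first review the relevant work and define the cost.

### 1.1 Choosing targets in the presence of an INC

The usual alternative to data point tempering raises the likelihood to a fractional power. Everitt et al (2017b) point out that this is not readily available here, since a power of an unbiased estimate is biased. They turn to marginal SMC, giving up the MCMC moves. For samplers that keep those moves, data point tempering remains the natural choice.

For regular models of independent data, batch sizes can grow geometrically (Chopin 2002; Chopin et al 2013). For random fields it is known that the model on a subgraph need not be a marginal of the full model (Shalizi and Rinaldo 2013). It is also classical that edge effects can bias a lattice estimator by order $n^{-1/D}$, which exceeds its standard error when $D\ge3$ (Guyon 1982; Dahlhaus and Künsch 1987). That comparison is the source of our exponents.

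Naesseth et al (2014) compare pixel orders empirically for a different task, that of simulating the field at fixed $\theta$. We know of no earlier bounds on the number of data-tempered targets needed for the parameter of a random field.

### 1.2 The cost of a sequence of targets

Let $\pi_0,\dots,\pi_n$ be the available targets, running from prior to posterior. For $s<t$ put
$$\chi(s,t)=\int\frac{\pi_t(\theta)^2}{\pi_s(\theta)}\,d\theta .$$
This is the relative second moment of the exact incremental weight, or the limiting number of particles per unit of effective sample size (ESS). Unbiased random weights can only increase that second moment. Finite sample guarantees for SMC take a bound on $\chi$ as an input (Marion et al 2018; Le Fay et al 2026).

A *schedule* is a sequence $0=t_0<\dots<t_T=n$. We define
$$\mathcal C=\min_{\text{schedules}}\ \sum_{k=1}^T\chi(t_{k-1},t_k).\tag{1}$$
This is an additive version of the path length of Marion et al (2018). It counts the particle updates needed to obtain a fixed ESS at every step. The minimum is taken with $y$ known, so batches may be of any size and may be chosen adaptively. Any schedule that keeps $\chi\le K$ has at least $\mathcal C/K$ steps.

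### 1.3 The model

Let $(V,E)$ be a graph with $n$ sites and degrees between $1$ and $\Delta$. For $y\in\{-1,1\}^V$ and $e=\{i,j\}$ write $y_e=y_iy_j$, and let
$$\gamma(y|\theta)=\exp\Big(\theta\sum_{e\in E}y_e\Big).$$
Given an order $v_1,\dots,v_n$ of the sites, put $A_t=\{v_1,\dots,v_t\}$. The targets are $\pi_t(\theta)\propto p(\theta)f_t(y|\theta)$, where $f_t$ is the likelihood of the pixels in $A_t$ under deletion or conditioning. We assume the following throughout.

**A1** (Prior) The prior is uniform on $[a,b]$, where $0<a<b<\infty$.

**A2** (Model-Generated Data) A parameter $\theta^*$ is drawn from the prior, and $y\sim f(\cdot|\theta^*)$.

**A3** (Data-Independent Order) The order is deterministic, or is independent of $(\theta^*,y)$.

Replacing A1 by a density bounded above and away from zero on $[a,b]$ changes $\mathcal C$ only by a bounded factor. We write $X_n=\Omega_{\mathbb P}(r_n)$ when $r_n/X_n$ is bounded in probability.

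Two benchmarks apply to both deletion and conditioning. For some constant $C$,
$$\tfrac12\log n-C\ \le\ \mathcal C\ \le\ \chi(0,n)=O_{\mathbb P}(n^{1/2}).\tag{2}$$
The upper one is the cost of importance sampling directly from the prior. They are proved in appendices A and D respectively. Section 2 treats deletion, section 3 treats conditioning, and section 4 concludes.

## 2 Tempering by deletion

In this section $V=\{1,\dots,L\}^D$ with nearest neighbour edges, $D\ge2$ is fixed, and $n=L^D\to\infty$. Let $E_t$ be the set of edges with both ends in $A_t$, let $m_t=|E_t|$, and take
$$f_t(y|\theta)=\frac1{Z_t(\theta)}\exp\Big(\theta\sum_{e\in E_t}y_e\Big).$$
Three orders are of particular interest. The *random* order is uniformly distributed. The *raster* order is lexicographic. The *nested* order sorts sites by their largest coordinate, so that it grows a cube from a corner.

### 2.1 Edge effects

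Neighbouring pixels are correlated through the edge joining them and also through the rest of the lattice. Deletion removes some of the indirect routes, and the fitted $\theta$ rises to compensate.

As an informal illustration, take $D=2$ and $\theta^*=0.4$. The neighbour correlation is then about $0.553$. An isolated pair of pixels has correlation $\tanh\theta$, so the early likelihoods of a random order favour $\theta\approx0.62$. The targets must then travel back to $0.4$ while they are already narrow.

To quantify this, call an edge of $E_t$ *exposed* if it lies in a unit square of $V$ that is not contained in $A_t$. Each exposed edge contributes at least a fixed positive amount to the mean of the score, and no edge contributes a negative amount. Isoperimetry forces every order to expose many edges.

### 2.2 Lower bounds

A large value of $\chi$ might reflect only the tails of the weights. We therefore bound a smaller quantity. Let $\rho(s,t)=\int\sqrt{\pi_s\pi_t}$, and define $\mathcal B$ as in (1) with $\rho^{-2}$ in place of $\chi$. Jensen's inequality gives $\mathcal B\le\mathcal C$. The next two results are proved in appendix B.

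**Proposition 1 (Polynomial Cost of Deletion).** *Under A1–A3, $\mathcal C\ge\mathcal B=\Omega_{\mathbb P}(r_n)$, where:*

1. *$r_n=n^{1/2-1/D}$ for every sequence of orders, if $D\ge3$;*
2. *$r_n=n^{1/2-1/(2D)}$ for the raster order;*
3. *$r_n=n^{1/2}$ for the random order.*

The interval $[a,b]$ may contain the critical point or lie beyond it. By (2), tempering in a random order improves on sampling from the prior by at most a bounded factor.

To see the effect on the evidence estimate, consider the sampler with *perfect mixing* studied by Everitt et al (2017a). Each step draws $P$ fresh particles from $\pi_{t_{k-1}}$ and averages their incremental weights. The estimate $\widehat p(y)$ is the product of these independent averages. We allow any non-negative unbiased random weights, and any schedule determined by $y$ and the order.

**Proposition 2 (Collapse of the Evidence Estimate).** *In each case of Proposition 1, suppose this sampler takes at most $T$ steps, where $PT=o(r_n)$. Then $\widehat p(y)/p(y)\to0$ in probability.*

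### 2.3 Upper bounds

Let $\theta_c$ be the critical coupling of the Ising model on $\mathbb Z^D$. Appendix C shows that the exponents above are sharp whenever $b<\theta_c$.

**Proposition 3 (Matching Schedules).** *Assume A1–A3 and $b<\theta_c$. There are constants $K,C$ such that every order admits a schedule, depending on $y$, with $\chi\le K$ at every step and $\mathbb E[T]\le Cr_n$. Here:*

1. *for the nested order, $r_n=\log n$ if $D=2$ and $r_n=n^{1/2-1/D}$ if $D\ge3$;*
2. *for the raster order, $r_n=n^{1/2-1/(2D)}$;*
3. *for an arbitrary order, $r_n=n^{1/2}$.*

### 2.4 Discussion

For $b<\theta_c$, Propositions 1 and 3 together with (2) give the exact order of $\mathcal C$.

| Order | $D=2$ | $D=3$ | $D\ge3$ |
|---|---|---|---|
| nested (optimal under A3) | $\log n$ | $n^{1/6}$ | $n^{1/2-1/D}$ |
| raster | $n^{1/4}$ | $n^{1/3}$ | $n^{1/2-1/(2D)}$ |
| random | $n^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ |

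Shuffling the data, a common precaution for independent observations, gives the worst possible rate. Better weight estimates cannot lower these costs, which are properties of the targets.

Note that $\mathcal C$ counts updates without regard to the size of the lattice being simulated. This is severe on the raster order, whose additional steps come early.

## 3 Tempering by conditioning

### 3.1 Conditional targets

We return to a general graph and take
$$f_t(y|\theta)=f(y_{A_t}\mid y_{V\setminus A_t},\theta)=\frac{\gamma(y|\theta)}{Z_t(\theta)},\qquad Z_t(\theta)=\sum_{u:\ u=y\text{ off }A_t}\gamma(u|\theta).$$
Again $f_0=1$ and $f_n=f$. Each $f_t$ is an Ising model on $A_t$ with fixed boundary values. A Gibbs sweep therefore costs $O(t)$, and exchange moves (Murray et al 2006) remain available.

Conditional likelihoods of this kind go back to Besag (1974). Friel (2012) uses products of them to approximate the posterior. Here they serve only as intermediate targets, so the final target is exact.

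### 3.2 A nearly logarithmic bound

The *doubling schedule* is $0,1,2,4,8,\dots,n$. It has $O(\log n)$ steps, and its lattices contain fewer than $3n$ pixels in total.

**Proposition 4 (Nearly Logarithmic Cost of Conditioning).** *Under A1–A3, for every $\eta>0$ the doubling schedule satisfies*
$$\sum_k\chi(t_{k-1},t_k)=O_{\mathbb P}\big((\log n)^{1+\eta}\big),$$
*uniformly over all graphs with degrees between $1$ and $\Delta$ and over all orders.*

By (2), the exponent $1$ cannot be lowered. The proof, in appendix D, uses neither asymptotic normality nor decay of correlations. It rests on the fact that $f_t/f_s$ is itself a correctly specified conditional likelihood.

### 3.3 Discussion

Propositions 3 and 4 concern exact weights. In practice $Z_s(\theta)/Z_t(\theta)$ must be estimated, and large batches call for an annealed estimator like that of Murray et al (2006).

Write $S_t$ for the sufficient statistic of $f_t$, fix a reference value $\theta_0$, and put $\delta=(\theta-\theta_0)/J$. For $i=1,\dots,J$, draw independently $u_i\sim f_s(\cdot|\theta_0+(i-1)\delta)$ and $u_i'\sim f_t(\cdot|\theta_0+i\delta)$. Then
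$$\exp\Big(\delta\sum_{i=1}^J\big[S_s(u_i)-S_t(u_i')\big]\Big)$$
is unbiased for $Z_s(\theta)/Z_t(\theta)$, up to a factor that does not depend on $\theta$.

If $v$ bounds $(\log Z_s)''$ and $(\log Z_t)''$ within $|\delta|$ of the segment from $\theta_0$ to $\theta$, the relative second moment is at most $\exp(2v(\theta-\theta_0)^2/J)$. This is bounded when $v=O(t)$ and $|\theta-\theta_0|=O(t^{-1/2})$, however large the batch.

The omitted factor cancels when the weights are normalised. For the evidence it must be estimated separately, as $Z(\widehat\theta)$ is in Everitt et al (2017a). That work is not counted in $\mathcal C$.

## 4 Conclusions

The cost of data point tempering by deletion is governed by the boundaries of the sets through which it passes. In the plane at high temperature, a good order recovers the logarithmic cost familiar from independent data. In higher dimensions no data-independent order does. Conditioning on the remaining pixels is a small change to the sampler, and it gives a nearly logarithmic cost for every order.

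We have not proved matching upper bounds for the nested and raster orders when $b\ge\theta_c$. Orders chosen after inspecting the data lie outside Proposition 1. Our proofs also use a scalar parameter and ferromagnetic interactions, so exponential random graph models would need further arguments.

## Appendix A: Preliminaries

Positive constants $c,C$ may change from line to line. They depend only on $a$, $b$, $\Delta$ and any parameters fixed in the statement being proved. By A3 we may condition on the order. Write $\ell_t(\theta)=\log f_t(y|\theta)$, which is concave, and let $g_e(\theta)$ be the mean of $y_e$ under the full model. Given all other spins, a spin takes either value with probability at least $q=(1+e^{2b\Delta})^{-1}$.

We use Griffiths' inequalities (Friedli and Velenik 2017, chapter 3). With zero field and non-negative couplings, $\mathbb E[u_iu_j]$ lies in $[0,1]$ and is non-decreasing in each coupling, and $\mathrm{Cov}(u_e,u_{e'})\ge0$. Integrating a monotone function with values in $[0,1]$ gives, for $0\le h\le a$ and $h'\ge0$,
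$$\mathbb E\big[g_e(\theta^*+h')-g_e(\theta^*-h)\big]\le\frac{h+h'}{b-a}.\tag{3}$$
This averaging takes the place of a mixing assumption. Bounding the integrated specific heat is a standard device; a related use in annealing is in Štefankovič et al (2009).

Suppose $\pi\propto e^\ell$ on $[a,b]$ has mode $x$, and $-\ell''\ge\lambda>0$. On each side of $x$, the function $\pi(\theta)e^{\lambda(\theta-x)^2/2}$ is non-increasing in $|\theta-x|$. Hence, for $\theta\sim\pi$ and $\zeta$ standard normal,
$$\sqrt\lambda\,|\theta-x|\ \text{ is stochastically dominated by }|\zeta|.\tag{4}$$
We also recall that $\mathbb P(|\zeta|\ge z)\le e^{-z^2/2}$.

**Lemma 1 (Curvature).** *There is $\kappa\in(0,1]$ with the following properties.*

*(a) Under deletion, $-\ell_t''\ge\kappa m_t$ on $[a,b]$.*

*(b) Under conditioning, $-\ell_t''\ge\kappa t$ on $[a,b]$ with probability at least $1-e^{-\kappa t}$.*

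*Proof.* Choose greedily a set $I\subset A_t$ of sites at mutual distance at least $3$. In (a), choose among the sites with a neighbour in $A_t$, so that $|I|\ge cm_t$. In (b), choose among all of $A_t$, so that $|I|\ge ct$.

Now $-\ell_t''(\theta)$ is the variance of the sufficient statistic for $u\sim f_t(\cdot|\theta)$. Given the spins outside $I$, this statistic is a constant plus $\sum_{v\in I}u_vH_v$, where $H_v$ is the sum of the spins adjacent to $v$ in the model $f_t$. The terms are conditionally independent, with variances $H_v^2\,\mathrm{sech}^2(\theta H_v)$. Such a variance is at least $\mathrm{sech}^2(b\Delta)$ when all the adjacent spins are $+1$.

In (a) that event has probability at least $q^\Delta$. In (b) the same is true provided $y=+1$ at all neighbours of $v$. The neighbourhoods are disjoint, so the number of such $v$ dominates a $\mathrm{Binomial}(|I|,q^\Delta)$ variable. A Chernoff bound completes the proof. ∎

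*Proof of the lower bound in (2).* If $x$ is the mode of $\pi_t$, log-concavity gives $\pi_t((\theta+x)/2)^2\ge\pi_t(\theta)\pi_t(x)$. Integrating yields $\int\pi_t^2\ge\|\pi_t\|_\infty/2$. Therefore
$$\chi(s,t)\ge\frac{\|\pi_t\|_\infty}{2\|\pi_s\|_\infty}\ge\log\frac{\|\pi_t\|_\infty}{\|\pi_s\|_\infty}.$$
These terms telescope. Lemma 1(a) holds on any graph, and with (4) it gives $\|\pi_n\|_\infty\ge c\sqrt n$. ∎

## Appendix B: Proof of the lower bounds

We use the following facts about the random-cluster representation (Grimmett 2006, chapters 1–4). Given the spins, open each edge independently with probability $(1-e^{-2\theta})(1+y_e)/2$, and let $\omega_e$ indicate that $e$ is open.

- The $\omega_e$ are positively associated.
- $\mathbb E[y_iy_j]$ is the probability that an open path joins $i$ and $j$.
- Given all other edges, an edge is open with probability between $\tanh\theta$ and $1-e^{-2\theta}$.
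- Given the edges outside a subgraph, the law of the edges inside it dominates the random-cluster law of that subgraph.

Let $\beta_t$ be the number of exposed edges of $E_t$.

**Lemma 2 (Bias of the Score).** *There is $c_0>0$ such that, for $\theta\in[a,b]$,*
$$\ell_t'(\theta)\ge\sum_{e\in E_t}\big(y_e-g_e(\theta)\big)+c_0\beta_t .$$

*Proof.* We have $\ell_t'=\sum_{e\in E_t}(y_e-g_e^t)$, where $g_e^t$ is the mean of $u_e$ under $f_t$. Griffiths' inequalities give $g_e\ge g_e^t$. It remains to show that $g_e\ge g_e^t+c_0$ when $e=\{i,j\}$ is exposed.

Let $\mu$ be the random-cluster law on $E_t$, with every other edge of $E$ opened independently with probability $\tanh\theta$. By the last two facts above, the full random-cluster law dominates $\mu$.

After exchanging $i$ and $j$ if necessary, there is a unit square with consecutive corners $i,j,k,l$ and $k\notin A_t$. Consider the event that $jk$, $kl$ and $li$ are open and all edges of $E_t$ at $j$ are closed. These requirements concern distinct edges, so the event has $\mu$-probability at least $c_0=e^{-4Db}\tanh^3a$. On this event $i$ and $j$ are joined in $E$ but not in $E_t$. Hence $g_e\ge\mu(i\leftrightarrow j)\ge g_e^t+c_0$. ∎

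List the edges as $e_1,e_2,\dots$ so that each $E_t$ is an initial segment. With sums truncated at $|E|$, put
$$F(m)=\max_{j\le m}\Big|\sum_{i\le j}\big(y_{e_i}-g_{e_i}(\theta^*)\big)\Big|,\qquad I_h(m)=\sum_{i\le m}\big(g_{e_i}(\theta^*+h)-g_{e_i}(\theta^*)\big).$$
Both are non-decreasing in $m$.

**Lemma 3 (Fluctuations).** *We have $\mathbb E[F(m)^2]\le Cm$ and $\mathbb E[I_h(m)]\le Chm$. Moreover $I_h(m)\le m\,w(\theta^*,h)$, where the function $w$ does not depend on $L$ or the order, and $w(\theta^*,h)\to0$ almost surely as $h\downarrow0$.*

*Proof.* Theorem 2 of Newman and Wright (1981) states that the partial sums $U_j$ of centred, associated, square integrable variables satisfy $\mathbb E[(\max_{j\le m}U_j)^2]\le\mathrm{Var}(U_m)$. Given $\theta^*$, apply this to the centred $\omega_{e_i}$ and to their negatives. The centred $y_e$ is a bounded multiple, the same for all $e$, of the conditional mean of the centred $\omega_e$ given $y$. Jensen's inequality therefore gives
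$$\mathbb E[F(m)^2|\theta^*]\le C\,\mathrm{Var}\Big(\sum_{i\le m}\omega_{e_i}\Big|\theta^*\Big)\le Cm+C\,\mathrm{Var}\Big(\sum_{i\le m}y_{e_i}\Big|\theta^*\Big).$$
Edge covariances are non-negative, so the last variance is at most $\sum_{i\le m}g_{e_i}'(\theta^*)$. This has prior mean at most $m/(b-a)$, which proves the first claim. The second follows from (3).

For the third, write $g_e=g_r$, where $r$ lists the distances from $e$ to the $2D$ faces of a rectangular box, with $e$ taken along the first axis. The function $g_r$ is non-decreasing in $r$. Extend it by monotone limits to the countable compact space $\{0,1,\dots,\infty\}^{2D}$. For each $\theta$, it is then continuous in $r$.

Outside a countable set of $\theta$, all the monotone functions $g_r$ are continuous at $\theta$. At such a point $g_r(\theta+h)-g_r(\theta)$ decreases to zero for every $r$. By Dini's theorem, so does its supremum over $r$, which we take as $w(\theta,h)$. ∎

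**Lemma 4 (Cost of Exposure).** *Fix $\alpha\in(1/2,1]$ and $c_1,\delta>0$. There are $c',M_0>0$, not depending on $L$ or the order, with the following property. If $M_0\le M<|E|$, and $\beta_t\ge c_1m_t^\alpha$ whenever $m_t\le M$, then*
$$\mathbb P\big(\mathcal B\ge c'M^{\alpha-1/2}\big)\ge1-\delta .$$

*Proof.* For $\varepsilon>0$ put $h=\varepsilon M^{\alpha-1}\le\varepsilon$, $z=h\sqrt{\kappa M}$ and $c_2=c_0c_1/4$. Consider the following events, in which $j$ ranges over the positive integers with $2^{j-1}\le M$.

1. $F(2^j)\le c_22^{j\alpha}+1/h$ for all $j$. This fails with probability at most $C\sum_{j\ge1}2^j(c_22^{j\alpha}+1/\varepsilon)^{-2}$. As $\alpha>1/2$, the sum tends to zero with $\varepsilon$.
2. $I_{2h}(2^j)\le c_22^{j\alpha}$ for all $j$. If $\alpha<1$, this fails with probability at most $Ch\sum_j2^{j(1-\alpha)}\le C\varepsilon$. If $\alpha=1$, it fails with probability at most $\mathbb P(w(\theta^*,2\varepsilon)>c_2)$.
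3. $\theta^*+2h\le b$. This fails with probability at most $C\varepsilon$.
4. The mode of $\pi_n$ is at most $\theta^*+h/4$. Given $y$, the law of $\theta^*$ is $\pi_n$. By Lemma 1 and (4), this fails with probability at most $e^{-z^2/32}$.

Choose $\varepsilon$ small and then $M_0$ large, so that all four hold with probability at least $1-\delta$. We show that $\mathcal B\ge z/36$ when they do.

*Early targets have low density near $\theta^*$.* Suppose $m_t\le M$ and $2^{j-1}\le m_t<2^j$. Then $c_0\beta_t\ge2c_22^{j\alpha}$, and Lemma 2 gives
$$\ell_t'(\theta^*+2h)\ge c_0\beta_t-F(2^j)-I_{2h}(2^j)\ge-1/h .$$
The same bound is trivial if $m_t=0$. By concavity it holds on all of $[a,\theta^*+2h]$. For $a\le\theta\le\theta^*+h$ we get $1\ge\int_\theta^{\theta+h}\pi_t\ge h\pi_t(\theta)/e$. Thus
$$\pi_t\le e/h\quad\text{on }[a,\theta^*+h]\text{ whenever }m_t\le M.\tag{5}$$

Now take any schedule, and let $(s,t)$ be its step with $m_s\le M<m_t$. The target $\pi_t$ and all later ones satisfy (4) with $\lambda=\kappa M$. Let $x$ be the mode of $\pi_t$.

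*Case $x\le\theta^*+h/2$.* The Cauchy–Schwarz inequality with weight $1+\lambda(\theta-x)^2$, together with (4), gives $(\int\sqrt{\pi_t})^2\le7/\sqrt\lambda$. Split the integral defining $\rho$ at $\theta^*+h$. Using (5) on the left and (4) on the right,
$$\rho(s,t)\le\sqrt{7e/z}+e^{-z^2/16}\le6/\sqrt z .$$
This step alone contributes at least $z/36$.

*Case $x>\theta^*+h/2$.* The later steps move the mode by at least $h/4$ in total. Consider one that moves it by $d/\sqrt\lambda$. Splitting the integral midway between the two modes gives $\rho\le2e^{-d^2/16}$. Hence $\rho^{-2}\ge\max(1,e^{d^2/8}/4)\ge d/4$. These steps contribute at least $z/16$. ∎

*Proof of Proposition 1.* We check the hypothesis of Lemma 4 in each case.

*Arbitrary order.* Take $M=|E|/2$ and suppose $m_t\le M$. Let $B$ be the set of endpoints of edges in $E_t$. Then $|B|\ge m_t/D$ and $|V\setminus B|\ge(|E|-m_t)/(2D)\ge m_t/(2D)$. The isoperimetric inequality for the grid (Bollobás and Leader 1991) gives at least $c\min(|B|,|V\setminus B|)^{1-1/D}$ edges between $B$ and $V\setminus B$.

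Let $\{i,k\}$ be such an edge, with $i\in B$. Then $k\notin A_t$, so the edges at $i$ include some in $E_t$ and some outside it. Two edges of different kinds can be chosen perpendicular: if a chosen pair is parallel, any perpendicular edge at $i$ differs in kind from one of the two. A perpendicular pair spans a unit square of $V$, so $i$ is an endpoint of an exposed edge.

Each exposed edge arises in this way at most $4D$ times, so $\beta_t\ge cm_t^{1-1/D}$. For $D\ge3$, Lemma 4 applies with $\alpha=1-1/D>1/2$.

*Raster order.* Let $M$ be the number of edges within the first layer of $L^{D-1}$ sites. If $m_t\le M$, then $A_t$ lies in that layer and every edge of $E_t$ is exposed. Apply Lemma 4 with $\alpha=1$ and $M\ge cL^{D-1}$.

*Random order.* Generate the order from independent uniform labels on $[0,1]$. Let $m(x)$ and $Q(x)$ count the edges and unit squares all of whose sites have labels at most $x$. Then
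$$\mathbb E[m(x)]=|E|x^2,\qquad \mathrm{Var}(m(x))\le Cnx^2,\qquad \mathbb E[Q(x)]\le Cnx^4 .$$
Fix a small $\eta>0$, put $x_j=\eta2^{-j}$, and let $J$ be the first index with $x_J\le n^{-1/3}$. By the Chebyshev and Markov inequalities, with probability at least $1-C\eta^2-Cn^{-1/3}$,
$$m(x_j)\ge\tfrac12|E|x_j^2\ \ (j\le J),\qquad Q(x_j)\le\tfrac1{16}|E|x_{j+1}^2\ \ (j<J),\qquad Q(x_J)=0 .$$
On this event, monotonicity gives $4Q(x)\le m(x)/2$ for all $x\le\eta$. At most $4Q(x)$ edges are unexposed. Hence $\beta_t\ge m_t/2$ whenever $m_t\le M=|E|\eta^2/4$. Apply Lemma 4 with $\alpha=1$, and note that $\eta$ may be arbitrarily small. ∎

*Proof of Proposition 2.* Condition on $y$ and the order. Then $\widehat p(y)/p(y)$ is a product of independent averages $\overline W_k$, each with mean one. A term $W$ of the $k$th average has conditional mean $\pi_{t_k}(\theta)/\pi_{t_{k-1}}(\theta)$ given its particle $\theta$. By Jensen's inequality, $\mathbb E\sqrt W\le\rho(t_{k-1},t_k)$. Subadditivity of the square root gives
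$$\mathbb E\big[\overline W_k^{1/2}\big]\le\min\big\{1,\sqrt P\,\rho(t_{k-1},t_k)\big\}.$$
Some step has $\rho^{-2}\ge\mathcal B/T$. The conditional mean of $(\widehat p(y)/p(y))^{1/2}$ is therefore at most $(PT/\mathcal B)^{1/2}$, which tends to zero in probability. ∎

## Appendix C: Proof of the upper bounds

Let $\partial_t$ be the number of edges between $A_t$ and $V\setminus A_t$.

**Lemma 5 (Regularity).** *If $b<\theta_c$, there is $\Lambda\ge1$ such that on $[a,b]$*
$$|\ell_t'-\ell_{t-1}'|,\ |\ell_t''-\ell_{t-1}''|\le\Lambda(m_t-m_{t-1}),$$
*and such that $\mathbb E|\ell_t'(\theta^*)|\le\Lambda\big(\sqrt{m_t}+\min(m_t,\partial_t)\big)$.*

*Proof.* Below $\theta_c$, spin correlations decay exponentially (Aizenman et al 1987; Duminil-Copin and Tassion 2016). By Griffiths' inequalities, $\mathbb E[u_iu_j]\le Ce^{-c|i-j|}$ in every zero-field model on a finite subset of $\mathbb Z^D$ with couplings in $[0,b]$.

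Let $\varphi,\varphi'$ be bounded by one and depend on the spins in $B,B'$ respectively. The functions $\sum_{i\in B}u_i\pm\varphi$ are non-decreasing, and likewise for $\varphi'$. As in Newman (1980), the FKG inequality then gives
$$|\mathrm{Cov}(\varphi,\varphi')|\le\sum_{i\in B,\,j\in B'}\mathbb E[u_iu_j]\le C|B||B'|e^{-c\,\mathrm{dist}(B,B')}.\tag{6}$$
Third cumulants of bounded local functions also decay exponentially, in the diameter of their three locations. Indeed, one location is at least half that diameter from both others. The cumulant is the covariance of the function there with the product of the other two after centring.

Let $H$ be the sum of the spins in $A_{t-1}$ adjacent to $v_t$. With $u\sim f_{t-1}(\cdot|\theta)$,
$$\ell_t(\theta)-\ell_{t-1}(\theta)=\theta y_{v_t}H(y)-\log\sum_k2\cosh(\theta k)\,\mathbb P_\theta(H(u)=k).$$
This is constant if $m_t=m_{t-1}$. In general the sum is at least $2$. The first two derivatives of each probability are sums over edges of covariances and third cumulants, and so are bounded. This proves the first claim.

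For the second, write
$$\ell_t'(\theta^*)=\sum_{e\in E_t}(y_e-g_e)+\sum_{e\in E_t}(g_e-g_e^t).$$
Given $\theta^*$, the first sum is centred and has variance at most $Cm_t$ by (6). The second lies in $[0,m_t]$. It is the change in the mean of $\sum_{E_t}u_e$ as the couplings on the $\partial_t$ boundary edges rise from $0$ to $\theta^*$. By (6), the derivative along this path is at most $C\partial_t$. ∎

**Lemma 6 (A Single Step).** *Let $\pi\propto e^\ell$ on $[a,b]$ have mode $x$, with $-\ell''\ge\lambda$. Let $\tilde\pi\propto\pi e^\phi$, with $|\phi''|\le\lambda/8$. Then*
$$\int\tilde\pi^2/\pi\le2\exp\big(16\phi'(x)^2/\lambda\big).$$

*Proof.* We may take $\phi(x)=0$. With $k=4\phi'(x)^2/\lambda$, Taylor's theorem gives $|\phi(\theta)|\le k+\lambda(\theta-x)^2/8$. By (4),
$$\int\pi e^{2\phi}\le e^{2k}\,\mathbb E\big[e^{\zeta^2/4}\big]=\sqrt2\,e^{2k}.$$
By (4) and Jensen's inequality, $\int\pi e^\phi\ge e^{-k-1/8}$. Divide the first bound by the square of the second. ∎

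*Proof of Proposition 3.* Put $\varepsilon=\kappa/(8\Lambda)$ and take $n$ large. Let $\tau_0$ be the first $t$ with $m_t\ge4D/\varepsilon$. Since $\ell_{\tau_0}'$ is bounded, so is $\chi(0,\tau_0)$.

Let $\tau_{i+1}$ be the last $t$ with $m_t\le(1+\varepsilon)m_{\tau_i}$, stopping when $n$ is reached. Each site adds at most $2D$ edges. Hence $m_{\tau_{i+1}}\ge(1+\varepsilon/2)m_{\tau_i}$, except possibly in the final block.

Fix a block $\tau_i\le t\le\tau_{i+1}$ and write $m=m_{\tau_i}$. Let $\Pi$ be the projection onto $[a,b]$, and extend the score to $\mathbb R$ by
$$G_t(x)=\ell_t'(\Pi x)-m(x-\Pi x).$$
By Lemmas 1 and 5, its slope lies in $[-2\Lambda m,-\kappa m]$. It has a unique zero $x_t$, and $\Pi x_t$ is the mode of $\pi_t$. The slope bound and Lemma 5 give
$$|x_t-x_{t-1}|\le C/m,\qquad|x_t-\theta^*|\le|\ell_t'(\theta^*)|/(\kappa m).$$
For $s<t$ in the block, the function $\phi=\ell_t-\ell_s$ satisfies
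$$|\phi''|\le\kappa m/8,\qquad|\phi'(\Pi x_s)|=|G_t(x_s)|\le2\Lambda m|x_t-x_s| .$$
By Lemma 6, $\chi(s,t)$ is bounded whenever $|x_t-x_s|\le C/\sqrt m$.

Place levels at spacing $1/\sqrt m$ along the segment from $x_{\tau_i}$ to $x_{\tau_{i+1}}$. Put into the schedule the first time in the block at which $x_t$ reaches or passes each level, and also $\tau_{i+1}$. Overshoots are at most $C/m$, so every step has bounded $\chi$. The block uses at most $1+\sqrt m\,|x_{\tau_{i+1}}-x_{\tau_i}|$ steps. Lemma 5 now gives
$$\mathbb E[T]\le C\sum_i\Big(1+\frac{\min(m_{\tau_i},\partial_{\tau_i})}{\sqrt{m_{\tau_i}}}\Big).$$

For the nested order, $A_t$ lies between cubes of sides $k$ and $k+1$ for some $k$, so $\partial_t\le Cm_t^{1-1/D}$ when $m_t\ge1$. For the raster order, $\partial_t\le CL^{D-1}$. For an arbitrary order, bound the minimum by $m_{\tau_i}$. Summing over the geometrically growing $m_{\tau_i}$ gives the three claims. ∎

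## Appendix D: Proof of the bound for conditioning

Let $\mathcal F_t$ be generated by $\theta^*$ and the pixels outside $A_t$, so that $\mathcal F_t\subset\mathcal F_s$ for $s<t$. Define
$$R_t(\theta)=\frac{f_t(y|\theta)}{f_t(y|\theta^*)},\qquad N_t=\int_a^bR_t,\qquad\Sigma_t=\max_{[0,a+b]}R_t .$$
Then $\pi_t=R_t/N_t$. For a fixed $t\ge1$ put $h=t^{-1/2}\min\{a,(b-a)/2\}$, and let
$$\Gamma=1+\log\Sigma_t,\qquad Y=1-\log R_t(\theta^*+h)-\log R_t(\theta^*-h).$$
We write $\xi=\theta-\theta^*$.

**Lemma 7 (Likelihood Ratios).**

*(a) $\mathbb P(\Sigma_t\ge x\mid\mathcal F_t)\le2/x$ for all $x>0$.*

*(b) For $s<t$, the ratio $R_t(\theta)/R_s(\theta)$ is $\mathcal F_s$-measurable and has mean one given $\mathcal F_t$.*

*(c) $Y$ is $\mathcal F_t$-measurable, $Y\ge1$, and $\mathbb E[Y]\le C$.*

*Proof.* Let $S$ be the sum of $y_e$ over the edges that meet $A_t$, of which there are at most $\Delta t$. Then $R_t(\theta^*+\xi)=e^{\xi S}/\mathbb E[e^{\xi S}|\mathcal F_t]$.

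(a) Condition on $\mathcal F_t$. Let $S_0$ be the least possible value of $S$, if any, for which the maximum of $R_t$ over $\xi\ge0$ is at least $x$. Let $\xi_0$ attain that maximum. On $\{S\ge S_0\}$ we have $R_t(\theta^*+\xi_0)\ge x$. By Markov's inequality this has probability at most $1/x$. The case $\xi\le0$ is symmetric.

(b) By the chain rule, $f_t/f_s=f(y_{A_t\setminus A_s}\mid y_{V\setminus A_t},\theta)$.

(c) We have
$$Y-1=\log\mathbb E[e^{hS}|\mathcal F_t]+\log\mathbb E[e^{-hS}|\mathcal F_t]\ge0 .$$
Put $\psi(\xi)=\log\mathbb E[e^{\xi S}|\theta^*]$. By Jensen's inequality and convexity,
$$\mathbb E[Y-1\mid\theta^*]\le\psi(h)+\psi(-h)\le h\big(\psi'(h)-\psi'(-h)\big).$$
Here $\psi'(\xi)$ is the mean of $S$ when only the couplings of the edges in $S$ are changed to $\theta^*+\xi$. By Griffiths' inequalities, the right-hand side is at most $h\sum_e(g_e(\theta^*+h)-g_e(\theta^*-h))$, summed over those edges. By (3), its mean is at most $Ch^2t\le C$. ∎

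The next lemma bounds the posterior by a function that does not depend on the pixels in $A_t$, times a factor with light tails.

**Lemma 8 (Posterior Envelope).** *We have $N_t\ge h/(eY\Gamma)$. If also $-\ell_t''\ge\kappa t$ on $[a,b]$, then*
$$\pi_t\le C\Gamma^3\nu,\qquad\text{where }\ \nu(\theta)=\frac1{(h/Y+|\xi|)(1+t\xi^2)} .$$
*The function $\nu$ is $\mathcal F_t$-measurable, and $\int\nu\le C\log(1+Y)$.*

*Proof.* The concave function $\log R_t$ vanishes at $\theta^*$. At $\theta^*\pm h$ it is at least $2-Y-\Gamma\ge-Y\Gamma$. Put $r=h/(Y\Gamma)$. For $|\xi|\le r$, concavity gives
$$-1\le\log R_t(\theta^*+\xi)\le-\log R_t(\theta^*-\xi)\le1 .$$
One of the intervals $[\theta^*-r,\theta^*]$ and $[\theta^*,\theta^*+r]$ lies in $[a,b]$, so $N_t\ge r/e$. It follows that $\pi_t\le e^2/r\le C\Gamma\nu$ when $|\xi|\le r$.

For any $\theta\in[a,b]$, write $R=R_t(\theta)$. Concavity on the segment from $\theta^*$ to $\theta$ gives $N_t\ge|\xi|\int_0^1R^v\,dv$. Hence
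$$|\xi|\,\pi_t(\theta)\le\frac R{\int_0^1R^v\,dv}\le\min\big(\sqrt R,\ 1+\log^+R\big)\le\min\big(\sqrt R,\Gamma\big).\tag{7}$$

Let $x$ be the mode of $\pi_t$. The curvature bound gives $R\le\Sigma_te^{-\kappa t(\theta-x)^2/2}$. Taking $\theta=\theta^*$ shows that $\kappa t(\theta^*-x)^2/2\le\log\Sigma_t$. Since $(\theta-x)^2\ge\xi^2/2-(\theta^*-x)^2$, we obtain
$$R\le\exp\big(2\Gamma-\kappa t\xi^2/4\big).$$
In (7), use the bound $\sqrt R$ when $\kappa t\xi^2\ge16\Gamma$, and the bound $\Gamma$ otherwise. In both cases
$$|\xi|\,\pi_t(\theta)\le\frac{C\Gamma^2}{1+t\xi^2}.$$
When $|\xi|\ge r$ we have $h/Y+|\xi|\le2\Gamma|\xi|$, so $\pi_t\le C\Gamma^3\nu$ there too.

Finally, splitting the integral at $|\xi|=h$ gives $\int\nu\le2\log(1+Y)+1/(th^2)$. ∎

*Proof of the upper bound in (2).* Take $t=n$. Lemmas 7 and 8 give $\chi(0,n)\le(b-a)\Sigma_n/N_n=O_{\mathbb P}(\sqrt n)$. ∎

*Proof of Proposition 4.* Consider a step with $1\le s<t\le2s$. Let $\mathcal G$ be the event that the bound of Lemma 1(b) holds at both $s$ and $t$. On $\mathcal G$ we have $N_s\le C\Sigma_sh$. Lemma 8 then gives
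$$\chi(s,t)=\frac{N_s}{N_t}\int_a^b\pi_t\frac{R_t}{R_s}\le C\,\Gamma^4\,Y\,\Sigma_s\,Q,\qquad Q=\int_a^b\nu\,\frac{R_t}{R_s}.$$

Fix $0<\alpha<\alpha'<1$. The variables $Y$ and $Q$ are $\mathcal F_s$-measurable, and Lemma 7(a) gives $\mathbb E[\Sigma_s^{\alpha'}|\mathcal F_s]\le C$. Lemmas 7(b) and 8 give $\mathbb E[Q|\mathcal F_t]\le C\log(1+Y)$. Conditioning first on $\mathcal F_s$ and then on $\mathcal F_t$,
$$\mathbb E\big[(Y\Sigma_sQ)^{\alpha'}\big]\le C\,\mathbb E\big[(Y\log(1+Y))^{\alpha'}\big]\le C\,\mathbb E[Y]\le C .$$
Every moment of $\Gamma$ is bounded, by Lemma 7(a). Hölder's inequality therefore gives
$$\mathbb E\big[\chi(s,t)^\alpha\,\mathbf 1_{\mathcal G}\big]\le C.\tag{8}$$

Let $\delta>0$. By Lemma 1(b) there is a constant $s_0$ such that, with probability at least $1-\delta$, the event $\mathcal G$ holds at every step of the doubling schedule with $s\ge s_0$. The earlier steps have bounded total cost, because $q^t\le f_t/f_s\le1$ implies $\chi(s,t)\le q^{-t}$.

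For the later steps, $(\sum\chi\,\mathbf 1_{\mathcal G})^\alpha\le\sum\chi^\alpha\mathbf 1_{\mathcal G}$, which has mean at most $C\log n$ by (8). The total cost is thus $O_{\mathbb P}((\log n)^{1/\alpha})$. Take $\alpha=1/(1+\eta)$. ∎
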